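# A Sharp Threshold for Eligibility Traces in Zap Q-Learning for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Zap Q-learning for optimal stopping rests on a negative definite Jacobian, obtained when the eligibility vector is the current feature vector. This paper determines how far that theory extends to the uncut eligibility traces of Q(λ)-learning. The setting is a uniformly ergodic chain with bounded costs, a bounded linear basis, and discount factor $\beta$. The exact limit is
$$\lambda_c=\frac{1}{\sqrt{1+\beta}-\sqrt{1-\beta}}.$$
For $\lambda\le\lambda_c$, the Galerkin equation has a unique root, Q(λ)-learning converges to it almost surely, and so does Zap Q(λ)-learning under a no-tie condition. For each $\lambda>\lambda_c$, there are models with no root, and models with a false root that reverses the optimal rule even though the basis represents the Q-function exactly. In fact, every one-hidden-layer ReLU vector field then coincides, on any given compact set, with the mean field of a finite model. For finite rational models, the same threshold separates polynomial-time solvability from NP-completeness.

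## I. Introduction

Let $\{X_n\}$ be a Markov chain on a state space $\mathsf X$. The optimal stopping problem is to choose a stopping time $\tau$ that minimizes
$$\mathsf E\Big[\sum_{n<\tau}\beta^n c(X_n)+\beta^\tau c_s(X_\tau)\Big],$$
where $c$ is a running cost, $c_s$ is a stopping cost, and $0<\beta<1$.

Two classical settings allow temporal difference methods to be used with an arbitrary linear basis. One is policy evaluation, with any trace parameter $\lambda\in[0,1]$ [3]. The other is optimal stopping, with $\lambda=0$ [4], [1]. We find exactly when traces and stopping can be combined.

### A. Definitions & Problem Setup

A *model* consists of a transition kernel $P$, costs $c,c_s$, and a basis $\psi:\mathsf X\to\mathbb R^d$. We always require the following:

- The chain is uniformly ergodic, with invariant law $\pi$.
- The functions $c,c_s,\psi$ are bounded and measurable.
- The matrix $\mathsf E_\pi[\psi\psi^{\mathsf T}]$ is nonsingular.

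A *finite model* is one whose chain is finite, irreducible and aperiodic.

The Q-function is the unique bounded solution of
$$Q^*=c+\beta P\min(c_s,Q^*),$$
and it is optimal to stop when $c_s\le Q^*$. The approximations are $Q^\theta=\theta^{\mathsf T}\psi$. The *greedy rule* of $\theta$ stops when $c_s\le Q^\theta$.

### B. Objective

Fix $\lambda\ge0$ with $\mu:=\lambda\beta<1$. This includes the usual range $[0,1]$. Following Devraj and Meyn [2], define the eligibility vectors by
$$\zeta_n=\mu\zeta_{n-1}+\psi(X_n),\qquad \zeta_{-1}=0.$$
The trace is never cut or reset. Put
$$f_{n+1}(\theta)=\zeta_n\big[c(X_n)+\beta\min(c_s,Q^\theta)(X_{n+1})-Q^\theta(X_n)\big].$$
The Galerkin relaxation of the Bellman equation asks for a root of the *mean field*:
$$\bar f(\theta):=\mathsf E[f_{1}(\theta)]=0. \tag{1}$$
From here on, expectations refer to the two-sided stationary chain, with $\zeta_n=\sum_{k\ge0}\mu^k\psi(X_{n-k})$.

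We ask for which $(\beta,\lambda)$ equation (1) has, in every model, a unique root that can be learned. We also ask what structure remains for the other pairs.

### C. Literature Survey

For $\lambda=0$, Tsitsiklis and Van Roy [4] proved existence and uniqueness of the root, and convergence of Q-learning. Finite-time bounds appear in [5]. Chen, Devraj, Bušić and Meyn [1] proved convergence of Zap Q-learning for $\lambda=0$, assuming a density condition and bounded iterates. Their Lemma 3.3, on negative definiteness of the Jacobian, is the starting point of this paper. The algorithms are formulated for general $\lambda$ in [2].

The closest positive result on uncut traces that we know is that of Harutyunyan et al. [6]. It treats general tabular control problems and requires $\lambda<(1-\beta)/(2\beta)$, a range that vanishes as $\beta\to1$.

Function approximation is known to fail in other settings. Baird [7] showed divergence under off-policy sampling, and de Farias and Van Roy [8] showed that approximate value iteration may have no fixed point. Mehta and Meyn [9] recently found multiple roots with $Q^*$ in the span of the basis, using parameter-dependent exploration. The examples here use the sampling scheme of [4], so each of them is well posed when $\lambda=0$. The trace alone causes the failure.

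Our proofs use storage functions in the sense of Willems [10], Poisson's equation as in [11], and a rescaling in the spirit of Borkar and Meyn [12].

### D. Contributions

(i) For $\lambda\le\lambda_c$, including equality, (1) has a unique root and Q(λ)-learning converges to it. Zap Q(λ)-learning does too, if ties have probability zero.

(ii) For every $\lambda>\lambda_c$, both existence and uniqueness fail in some models. The mean fields of finite models are then dense in the continuous vector fields on any compact set.

(iii) Fix rational $\beta,\lambda$ and consider finite rational models. The root is computable in polynomial time if $\lambda\le\lambda_c$. Otherwise, deciding whether a root exists is NP-complete.

(iv) Among absolutely summable linear filters that guarantee a root for every model and every $\beta$, the largest total weight, relative to the weight on the current feature, is $2+\sqrt2$.

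Section II describes the algorithms, Section III states the results, and Section IV proves them. Section V works out a two-state example. Proofs of the lemmas are in the Appendix.

## II. Q(λ)-Learning for Optimal Stopping

### A. Notation

Write $t^\pm=\max(\pm t,0)$ and $s_\theta=\mathbb I\{Q^\theta<c_s\}$. Define
$$A_{n+1}(\theta)=\zeta_n\big[\beta s_\theta(X_{n+1})\psi(X_{n+1})-\psi(X_n)\big]^{\mathsf T},\qquad A(\theta)=\mathsf E[A_1(\theta)].$$
Let $\bar f_0$ be the mean field obtained with $c=0$, so that $\bar f=\bar f_0+\mathsf E[\zeta_0c(X_0)]$.

### B. Zap Q(λ)-Learning

The step-sizes are those of [1]: $\alpha_n=1/n$ and $\gamma_n=n^{-\varrho}$, with $\frac12<\varrho<1$. *Q(λ)-learning* is the recursion
$$\theta_{n+1}=\theta_n+\alpha_{n+1}f_{n+1}(\theta_n). \tag{2}$$
*Zap Q(λ)-learning* adds a matrix gain:
$$\begin{aligned}\widehat A_{n+1}&=\widehat A_n+\gamma_{n+1}\big[A_{n+1}(\theta_n)-\widehat A_n\big],\\ \theta_{n+1}&=\theta_n-\alpha_{n+1}\widehat A_{n+1}^{\dagger}f_{n+1}(\theta_n),\end{aligned} \tag{3}$$
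where $\dagger$ is the pseudo-inverse. For $\lambda=0$ this is Algorithm 1 of [1].

### C. Discussion

We borrow from [1] the cost that makes a given parameter exact:
$$c^\vartheta=Q^\vartheta-\beta P\min(c_s,Q^\vartheta).$$

**Proposition 2.1.** *If $c=c^\vartheta$, then $Q^*=Q^\vartheta$ and $\bar f=\bar f_0-\bar f_0(\vartheta)$. If $c=-c^\vartheta$, then $\bar f=\bar f_0+\bar f_0(\vartheta)$.*

*Proof.* With $c=c^\vartheta$, the function $Q^\vartheta$ solves the Bellman equation. The temporal difference at $\vartheta$ then has zero mean given the past, so $\bar f(\vartheta)=0$. Hence $\mathsf E[\zeta_0c^\vartheta(X_0)]=-\bar f_0(\vartheta)$. ∎

Thus any root can be made the true parameter without changing $\bar f$. When there are two roots, the mean field cannot identify the correct one.

## III. Assumptions and Main Results

### A. Preliminaries

Set
$$\omega=\tfrac12\big(\sqrt{1+\beta}+\sqrt{1-\beta}\big),\qquad \sigma=\tfrac12\big(\sqrt{1+\beta}-\sqrt{1-\beta}\big).$$
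Then $\omega^2+\sigma^2=1$, $2\omega\sigma=\beta$, and $\lambda_c=1/(2\sigma)=\omega/\beta$. The threshold equals $1$ at $\beta=\sqrt3/2$ and decreases to $1/\sqrt2$ as $\beta\to1$.

Let $\kappa=\lambda/\lambda_c$. For $s\in\{0,1\}$, define
$$r_s=\frac{\omega+\beta s}{1+\sigma},\qquad D_s(z,y)=\tfrac12(z^2+y^2)-\beta szy\ \ge\ \tfrac{1-\beta}2(z^2+y^2).$$
Both sides of the threshold follow from one identity.

**Lemma 3.1.** *We have $0<r_0<1<r_1$. For $s\in\{0,1\}$ and real $z,y$,*
$$(z-\mu y)(z-\beta sy)=\kappa\tfrac{1+\sigma}2(z-r_sy)^2+(1-\kappa)D_s(z,y)+\tfrac{1-\kappa\sigma}2(z^2-y^2). \tag{4}$$

For $v\in\mathbb R^d$, write $z_n=v^{\mathsf T}\zeta_n$ and $q_n=v^{\mathsf T}\psi(X_n)=z_n-\mu z_{n-1}$. Define
$$\mathcal E(v)=\mathsf E\big[z_0q_0-\beta(z_0q_1)^+\big].$$

**Lemma 3.2.** *For all $\theta$ and $v$,*
$$v^{\mathsf T}A(\theta)v\le-\mathcal E(v),\qquad v^{\mathsf T}\big[\bar f(\theta+v)-\bar f(\theta)\big]\le-\mathcal E(v).$$
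*If $\lambda\le\lambda_c$, then $\mathcal E(v)\ge(1-\kappa)(1-\beta)\mathsf E[z_0^2]$. In that case there is also $\eta>0$, depending on the model, such that $\mathcal E(v)\ge\eta\|v\|^2$ for all $v$.*

At $\lambda=0$ this recovers the inequality in [1, Lemma 3.3].

### B. Assumptions & Main Results

Convergence of the Zap algorithm requires one further condition.

**Assumption NT (no ties).** $\pi\{v^{\mathsf T}\psi=a\,c_s\}=0$ for each nonzero $(v,a)\in\mathbb R^d\times[0,\infty)$.

This follows from Assumption A3 of [1], under which $\psi$ has a density and $c_s-1$ is in the span of the basis.

**Theorem 3.3.** *Let $\lambda\le\lambda_c$. In every model and for every initial condition:*

(i) *Equation (1) has a unique root $\theta^*$. If $Q^*$ is in the span of the basis, then $Q^{\theta^*}=Q^*$.*

(ii) *The iterates (2) converge to $\theta^*$ a.s.*

(iii) *Under NT, the iterates (3) converge to $\theta^*$ a.s.*

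**Theorem 3.4.** *Let $\lambda>\lambda_c$.*

(i) *There is a finite model with $d=1$ in which (1) has no root, and the iterates (2) tend to $-\infty$ a.s. from every initial condition.*

(ii) *There is a finite model with $d=1$ in which $Q^*=Q^{\theta^*}$ and (1) has exactly one other root $\theta^\bullet$. The greedy rule of $\theta^\bullet$ takes the wrong action at every state where $Q^*\ne c_s$. For any $\vartheta>0$, start (3) at time $N$ from $(\theta_N,\widehat A_N)=(\vartheta,A(\vartheta))$. The probability that $\theta_n\to\theta^\bullet$ tends to one as $N\to\infty$.*

(iii) *Among models satisfying NT, there is one with no root, and one with $Q^*$ in the span of the basis and at least two roots.*

(iv) *Let $\Theta\subset\mathbb R^d$ be compact, and let*
$$F(\theta)=b+B\theta+\sum_{i=1}^M u_i\min(k_i,a_i^{\mathsf T}\theta), \tag{5}$$
*with arbitrary $b,u_i,a_i\in\mathbb R^d$, $k_i\in\mathbb R$ and $B\in\mathbb R^{d\times d}$. Some finite model has $\bar f=F$ on $\Theta$. Given any root $\vartheta\in\Theta$ of $F$, the model can be chosen with $Q^*=Q^\vartheta$.*

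The maps (5) include all one-hidden-layer ReLU networks, which are dense in $C(\Theta,\mathbb R^d)$ for the uniform norm [13]. So at $\lambda_c$ every mean field is strongly monotone, while at any larger $\lambda$ the mean fields approximate every continuous vector field on $\Theta$.

**Theorem 3.5.** *Fix rational $\beta$ and $\lambda$, and take as input a finite model with rational data. If $\lambda\le\lambda_c$, the root of (1) can be computed exactly in polynomial time. If $\lambda>\lambda_c$, deciding whether (1) has a root is NP-complete.*

### C. General Filters

One might try to avoid the threshold by changing the shape of the trace. Consider (1) with
$$\zeta_n=\sum_{k\ge0}g_k\psi(X_{n-k}),\qquad g_0=1,\quad \sum_k|g_k|<\infty,$$
and let $G=\sum_kg_k$. The coefficients may have either sign. Proposition 2.1 holds with the same proof.

**Theorem 3.6.**

(i) *The filter $g_k=2^{-k/2}$ has $G=2+\sqrt2$, and gives a unique root in every model for every $\beta$.*

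(ii) *Fix a filter with $G>2+\sqrt2$. For all $\beta$ close enough to $1$, some finite model has no root.*

(iii) *For any $\beta$ and any filter with $G>4/(1-\sqrt{1-\beta})^2$, some two-state i.i.d. model has no root.*

Part (iii) also covers filters tuned to $\beta$. For comparison, TD(1) uses $G=1/(1-\beta)$.

## IV. Proofs of the Main Results

### A. Overview of the Proofs

The last term of (4) telescopes along a trajectory. For $\kappa\le1$ the other two terms are nonnegative, which gives monotonicity and then convergence.

For $\kappa>1$ the second term is nonpositive. Since $r_0<1<r_1$, there is a positive sequence, bounded away from zero and infinity, along which the first term vanishes. We build a chain whose trace follows this sequence. The resulting scalar mean field is the building block for Theorem 3.4 and the hardness result.

### B. ODE Analysis

Write $R_n=\|(\theta_n,1)\|$. The constant $C$ may change from line to line, but never depends on $n$ or on the block length $h$ below. We consider sequences satisfying
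$$\|\theta_{k+1}-\theta_k\|\le C_0\alpha_{k+1}R_k. \tag{6}$$
The iterates (2) do so because the data are bounded.

**Lemma 4.1.** *Let $Y_{n+1}$ be a bounded measurable function of $(X_n,X_{n+1},\zeta_n)$, uniformly Lipschitz in $\zeta_n$, with steady-state mean $\bar Y$. Define $\widehat Y_{n+1}=\widehat Y_n+\gamma_{n+1}(Y_{n+1}-\widehat Y_n)$. Then a.s.*
$$\widehat Y_n\to\bar Y,\qquad \max_{n<m\le2n}\Big\|\sum_{k=n+1}^m\alpha_k(Y_k-\bar Y)\Big\|\to0.$$

**Lemma 4.2.** *Fix any $\lambda$ and $C_0$. For almost every trajectory and every $h\in(0,\frac12)$, there is $n_h$ with the following property. If $n\ge n_h$ and $m=\lceil(1+h)n\rceil$, then every sequence satisfying (6) for $n\le k<m$ obeys*
$$\max_{n\le k\le m}\|\theta_k-\theta_n\|\le ChR_n,\qquad \Big\|\sum_{k=n}^{m-1}\alpha_{k+1}f_{k+1}(\theta_k)-h\bar f(\theta_n)\Big\|\le Ch^2R_n. \tag{7}$$

**Lemma 4.3.** *Suppose $\lambda\le\lambda_c$ and NT holds. Almost surely, the iterates (3) satisfy (6) for all large $k$, with a deterministic $C_0$, and*
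$$\bar f(\theta_{k+1})-\bar f(\theta_k)=-\alpha_{k+1}f_{k+1}(\theta_k)+o(\alpha_{k+1}R_k). \tag{8}$$

*Proof of Theorem 3.3.* The field $\bar f$ is Lipschitz. By Lemma 3.2, the map $\theta\mapsto\theta+h\bar f(\theta)$ has Lipschitz constant at most $1-\eta h+Ch^2$. It is a contraction for small $h$, so the root exists and is unique. If $Q^*=Q^\vartheta$, then $c=c^\vartheta$, and $\vartheta$ is the root by Proposition 2.1. Lemma 3.2 also gives
$$\|\bar f(\theta)\|\ge\eta\|\theta-\theta^*\|.$$

Let $V_n=\|\theta_n-\theta^*\|$ for (2), and $V_n=\|\bar f(\theta_n)\|$ for (3). In both cases $R_n\le C(1+V_n)$. For (2), combine the contraction with (7). For (3), sum (8) over a block and use (7). For large $n$ this gives
$$V_m\le(1-\varepsilon h)V_n+Ch^2(1+V_n),$$
with $\varepsilon=\eta$ and $\varepsilon=1$ respectively.

Take $h$ small and iterate over consecutive blocks. Then $\limsup V_n\le Ch$ along block endpoints, and the first bound in (7) extends this to all $n$. Now let $h\downarrow0$. ∎

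### C. Construction of Models

A *loop* is a sequence of vertices $\xi_0=0,\xi_1,\dots,\xi_m=0$ in $\mathbb R^d$, together with real thresholds $k_1,\dots,k_m$. Its *field* is
$$L(\theta)=\sum_{j=1}^m\Big[\beta\xi_{j-1}\min(k_j,\psi_j^{\mathsf T}\theta)-\xi_j\psi_j^{\mathsf T}\theta\Big],\qquad \psi_j=\xi_j-\mu\xi_{j-1}.$$
Let $\mathcal C$ be the convex cone of finite sums $b+\sum_\ell w_\ell L_\ell$, with $b\in\mathbb R^d$ and $w_\ell>0$.

**Lemma 4.4.** *Suppose the vertices of $F=b+\sum_\ell w_\ell L_\ell$ span $\mathbb R^d$. Then some finite model has $\bar f=F$ and $\bar f_0=F-b$. If all thresholds vanish, it has $c_s=0$. For rational data, a rational model whose mean field is a positive multiple of $F$ can be computed in polynomial time.*

A *fold* is a function $\varphi(t)=-a_+t^+-a_-t^-$ with $a_+,a_->0$.

**Lemma 4.5.** *Let $\lambda>\lambda_c$.*

(i) *Some scalar loop with rational vertices and zero thresholds has a fold $\varphi$ as its field. Moreover, $\theta\mapsto e_i\varphi(\theta_i-k)$ belongs to $\mathcal C$ for each coordinate $i$ and real $k$.*

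(ii) *Let $K=(2+\beta\mu)/(2\mu-\beta)$. The linear map $B-tI$ belongs to $\mathcal C$ whenever $t\ge2K\sum_{i,j}|B_{ij}|$. It is represented by $O(d^2)$ loops of length three.*

*Proof of Theorem 3.4.* Lemmas 4.4 and 4.5 give a finite model with $d=1$, $c_s=0$ and $\bar f_0=\varphi$. Let $\theta^*=-1$.

(i) Take $c=-c^{\theta^*}$. Then
$$\bar f(\theta)=\varphi(\theta)-a_-\le-\varepsilon\|(\theta,1)\|$$
for some $\varepsilon>0$. For small $h$ and large $n$, (7) gives $\theta_m\le\theta_n-\varepsilon hR_n/2$, and $|\theta_k-\theta_n|\le R_n/2$ within the block. Hence $\theta_n\to-\infty$.

(ii) Take $c=c^{\theta^*}$. Then $Q^*=-\psi$, and $\bar f=\varphi+a_-$ has exactly the roots $-1$ and $\theta^\bullet=a_-/a_+>0$. The functions $Q^*$ and $Q^{\theta^\bullet}$ have opposite signs wherever $Q^*\ne0$, so their actions differ there.

For $\theta>0$, the variable $A_{k+1}(\theta)$ does not depend on $\theta$ and has mean $-a_+$. Let $\widehat Y_k$ be its average from Lemma 4.1. As long as the iterates remain positive,
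$$|\widehat A_k-\widehat Y_k|\le|a_++\widehat Y_N|.$$
Fix a small $h<a_+/2$. Almost surely, for all large $N$, we therefore have $|\widehat A_k+a_+|\le h$ as long as positivity holds. In particular (6) holds there, with $C_0$ independent of $h$.

Choose a compact interval $J\subset(0,\infty)$ with $\vartheta$ and $\theta^\bullet$ in its interior. If $\theta_n\in J$ and $h$ is small, then (6) keeps the whole block positive, by induction. Since $\bar f(\theta)=a_+(\theta^\bullet-\theta)$ for $\theta>0$, (7) gives
$$|\theta_m-(1-h)\theta_n-h\theta^\bullet|\le Ch^2. \tag{9}$$
Thus $\theta_m\in J$ for small $h$. Almost surely, for all large $N$, the iterates are therefore positive and bounded forever, and $\widehat A_n\to-a_+$. Then (9) eventually holds for every smaller $h$ as well, which gives $\theta_n\to\theta^\bullet$.

(iii) Append to the state an independent i.i.d. coordinate $U_n$, uniform on $[0,1]$. Replace $\psi$ by $\psi+\delta U$ and $c_s$ by $1$, so that NT holds. The new $\bar f_0$ differs from $\varphi$ by at most $C(1+\delta|\theta|)$. For small $\delta>0$ it therefore tends to $-\infty$ as $|\theta|\to\infty$. Also $\bar f_0(0)=0$.

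Choose $\vartheta$ with $\bar f_0(\vartheta)<-\max\bar f_0$. By Proposition 2.1, the cost $-c^\vartheta$ gives no root. The cost $c^\vartheta$ gives $Q^*=Q^\vartheta$ and a root on each side of zero.

(iv) For large $k$, the map $\sum_ie_i\varphi(\theta_i-k)$ equals $a_-\theta$ plus a constant on $\Theta$. Together with Lemma 4.5(ii), this shows that every affine map agrees on $\Theta$ with a member of $\mathcal C$ whose vertices span $\mathbb R^d$.

Next take the loop $(0,\ u_i,\ a_i+\mu u_i,\ 0)$, with second threshold $k_i$ and a sufficiently negative third threshold. On $\Theta$ its field is $\beta u_i\min(k_i,a_i^{\mathsf T}\theta)$ plus an affine map. Sum these loops with weights $1/\beta$, correct the affine part, and apply Lemma 4.4. If $F(\vartheta)=0$, replacing $c$ by $c^\vartheta$ leaves $\bar f$ unchanged. ∎

### D. Complexity

*Proof of Theorem 3.5.* Let $\Psi$ have rows $\psi(x)^{\mathsf T}$. In a finite model,
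$$\bar f(\theta)=\Psi^{\mathsf T}\operatorname{diag}(\pi)(I-\mu P)^{-1}\big[c+\beta P\min(c_s,\Psi\theta)-\Psi\theta\big].$$
Once the stopping set is specified, existence of a root is a linear feasibility problem. So the decision problem is in NP.

*Case $\lambda>\lambda_c$.* Deciding whether $Wx\le b$ has a solution $x\in\{0,1\}^n$, for integer $W,b$, is NP-complete [14]. The function $\tilde\varphi(t)=\varphi(t)-a_-t/2$ is a fold. Let $t_0<t_1$ be the two solutions of $\tilde\varphi=-1$, and put $x_i(\theta)=(\theta_i-t_0)/(t_1-t_0)$ for $i\le n$. With one further coordinate for each row $j$ of $W$, define
$$F_i(\theta)=\tilde\varphi(\theta_i)+1,\qquad F_{n+j}(\theta)=\tilde\varphi(\theta_{n+j})+\varepsilon\big(b-Wx(\theta)\big)_j.$$
The equations $F_i=0$ force $x(\theta)\in\{0,1\}^n$. The range of $\tilde\varphi$ is $(-\infty,0]$, so the other equations are solvable exactly when $Wx(\theta)\le b$.

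Up to a constant, $F=\sum_ie_i\varphi(\theta_i)+(\varepsilon B-\frac12a_-I)\theta$ for an explicit rational matrix $B$. By Lemma 4.5, $F\in\mathcal C$ for a positive rational $\varepsilon$ of polynomial size. The loop defining $\varphi$ is fixed, so Lemma 4.4 completes a polynomial reduction.

*Case $\lambda\le\lambda_c$.* For $u:\mathsf X\to\mathbb R$, let $\theta(u)$ solve
$$\mathsf E\big[\zeta_0\big(c(X_0)+\beta u(X_1)-Q^\theta(X_0)\big)\big]=0.$$
This defines an affine function of $u$, because $\mathsf E[z_0q_0]\ge\mathcal E(v)>0$ for $v\ne0$. Consider the quadratic program
$$\min_u\ \mathsf E_\pi\big[(c_s-u)(Q^{\theta(u)}-u)\big]\quad\text{subject to}\quad u\le c_s,\quad u\le Q^{\theta(u)}.$$
Its value is zero, attained exactly at $u=\min(c_s,Q^{\theta^*})$. Rational convex quadratic programs can be solved exactly in polynomial time [15], so it remains to prove convexity. We use a multiplier, as in the circle criterion.

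Write $u_1=u(X_1)$, and let $v=\theta(u)-\theta(0)$. The quadratic part of the objective is $\mathsf E[u_1(u_1-q_1)]$. The definition of $v$ and stationarity give $\mathsf E[z_1q_1]=\beta\mathsf E[z_0u_1]$. For $\nu>0$, completing the square yields
$$\nu\,\mathsf E[u_1(u_1-q_1)]\ge\mathsf E[T(z_1,z_0)],\qquad T(z_1,z_0)=z_1q_1-\frac{(\nu q_1+\beta z_0)^2}{4\nu}.$$
Here $T$ is a quadratic form, since $q_1=z_1-\mu z_0$. Because $\mathsf E z_0^2=\mathsf Ez_1^2$, its mean is a nonnegative combination of $T(1,1)$ and $T(1,-1)$. These two values are nonnegative if
$$\nu(1-\mu)\in I_+,\quad \nu(1+\mu)\in I_-,\qquad\text{where } I_\pm=\{a>0:(a\pm\beta)^2\le4a\}.$$
Both $I_\pm$ are intervals containing $1$. Substitution shows that $2(1+\sigma)(1\mp\omega)\in I_\pm$, with equality. The ratios of a point of $I_-$ to a point of $I_+$ thus form an interval containing $1$ and $(1+\omega)/(1-\omega)$. Since $0\le\mu\le\omega$, it contains $(1+\mu)/(1-\mu)$, and a suitable $\nu$ exists. ∎

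### E. General Filters

*Proof of Theorem 3.6.* Part (i) follows from Theorem 3.3, since $1/\sqrt2<\omega$. For the other parts take $d=1$ and $c_s=0$. Then $\bar f_0$ is positively homogeneous, with
$$\bar f_0(-1)=\mathsf E\big[\zeta_0(\psi(X_0)-\beta\psi^+(X_1))\big],\qquad \bar f_0(1)=-\mathsf E\big[\zeta_0(\psi(X_0)+\beta\psi^-(X_1))\big].$$
By Proposition 2.1, it suffices to make both numbers negative.

(ii) Let $r=\sqrt2-1$, $M\ge2$ and $p=1/M$. Arrange the states in a cycle $0,1,\dots,M,*$. Each numbered state advances with probability $p$ and otherwise stays put, and $*$ moves to $0$. Thus $\pi(j)=1/Z$ and $\pi(*)=p/Z$, with $Z=M+1+p$. Set
$$\psi(j)=r+(1-r)j/M,\qquad \psi(*)=-1.$$
The function $\psi-P\psi^+$ equals $-p(1-r)/M$ at $j<M$, equals $p$ at $M$, and equals $-1-r$ at $*$.

Put $a_k(x)=\mathsf E[\psi(X_{-k})\mid X_0=x]$. Evaluating the formula above at $\beta=1$ gives $(Z/p)\bar f_0(-1)=\sum_kg_k\Gamma_k$, where
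$$\Gamma_k=a_k(M)-(1+r)a_k(*)-\frac{1-r}M\sum_{j<M}a_k(j),\qquad|\Gamma_k|\le3.$$
The reversed chain stays at each numbered state with probability $1-p$, and moves from $*$ to $M$. Hence $|a_k(j)-\psi(j)|\le2kp$, and $a_k(*)=a_{k-1}(M)$ for $k\ge1$.

Let $M\to\infty$ and use $(1-r^2)/2=r$. Then $\Gamma_0\to2$, and $\Gamma_k\to-2r$ for $k\ge1$. By dominated convergence,
$$\sum_kg_k\Gamma_k\to2-2r(G-1)<0,\qquad \bar f_0(1)\to-G\int_0^1(r+(1-r)t)^2\,dt<0.$$
Fix a large $M$. Both strict inequalities persist for $\beta$ near $1$.

(iii) Put $e=\sqrt{1-\beta}$. Let $\psi(X_n)=X_n\in\{-1,1\}$ be i.i.d. with mean $m=(1-e)/(1+e)$. Then
$$\bar f_0(-1)=1+(G-1)m^2-\tfrac12\beta Gm(1+m)=\frac{e\,[4-G(1-e)^2]}{(1+e)^2}<0,$$
$$\bar f_0(1)=-1-(G-1)m^2-\tfrac12\beta Gm(1-m)<0.\qquad∎$$

## V. Numerical Example

The threshold lies inside the range of trace parameters in common use:

| $\beta$ | 0.9 | 0.95 | 0.99 | 0.999 |
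|---|---|---|---|---|
| $\lambda_c$ | 0.941 | 0.853 | 0.763 | 0.723 |

The following example can be checked by hand. Take $\beta=0.99$ and $\lambda=10/11$, so that $\mu=0.9$. Let $X_n\in\{-1,1\}$ be i.i.d. with $\mathsf P\{X_n=1\}=0.9$, and set
$$\psi(x)=x,\qquad c_s=0,\qquad c(x)=0.891-x.$$
Then $Q^*=-\psi$, $\mathsf E\zeta_0=8$ and $\mathsf E[\zeta_0X_0]=6.76$. Therefore
$$\bar f(\theta)=\begin{cases}0.368\,(1+\theta),&\theta\le0,\\ 0.368-7.552\,\theta,&\theta\ge0.\end{cases}$$

The roots are $\theta^*=-1$ and $\theta^\bullet=23/472$. The true root is unstable for the ODE $\dot w=\bar f(w)$. The Newton–Raphson flow $\dot w=-A(w)^{-1}\bar f(w)$ converges to the false root from every $w>0$.

From a stationary start, the optimal rule has expected cost $-0.9$. The greedy rule of $\theta^\bullet$ has cost $0.1891/0.901\approx0.21$, which is worse than stopping immediately.

## VI. Conclusion

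The negative definiteness behind the analysis in [1] holds in every model exactly when $\lambda\le\lambda_c$. Beyond that point the Galerkin equation itself can have no root or a false one, and neither a matrix gain nor a step-size changes its roots. Any $\lambda\le1/\sqrt2$ is below the threshold for every discount factor.

These are worst-case results for traces that are never cut. They do not give convergence rates, and they leave open the behavior of Zap Q(λ)-learning above the threshold in models whose root happens to be unique.

## Appendix

*Proof of Lemma 3.1.* Clearly $0<r_0<1$. Since $\omega+\beta s=\omega(1+2\sigma s)$ and $\sigma^2<\frac12$,
$$r_1^2-1=\frac{2\sigma(1-2\sigma^2)}{1+\sigma}>0.$$
As $\mu=\kappa\omega$, both sides of (4) are affine in $\kappa$. The case $\kappa=0$ is immediate. For $\kappa=1$, the coefficients of $z^2$ and $zy$ agree by the definition of $r_s$. The coefficient of $y^2$ on the right is
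$$\tfrac{1-\sigma}2\big[(1+2\sigma s)^2-1\big]=2\sigma(1-\sigma^2)s=\omega\beta s,$$
as on the left. ∎

*Proof of Lemma 3.2.* We have
$$\min(c_s,Q^{\theta+v})-\min(c_s,Q^\theta)=\tilde s\,v^{\mathsf T}\psi$$
for a function $0\le\tilde s\le1$. Since $sz_0q_1\le(z_0q_1)^+$ for all $s\in[0,1]$, the first two inequalities follow.

Take $s=\mathbb I\{z_0q_1>0\}$. By stationarity and (4),
$$\mathcal E(v)=\mathsf E[q_1(z_1-\beta sz_0)]=\kappa\tfrac{1+\sigma}2\,\mathsf E(z_1-r_sz_0)^2+(1-\kappa)\,\mathsf ED_s(z_1,z_0).$$
This gives the explicit bound for $\kappa\le1$.

The function $\mathcal E$ is continuous and homogeneous of degree two, so it remains to show that $\mathcal E(v)>0$ for $v\ne0$. For such $v$, the variable $q_1=z_1-\mu z_0$ is not a.s. zero, so $\mathsf P\{z_0\ne0\}>0$. This settles $\kappa<1$.

Suppose $\kappa=1$ and $\mathcal E(v)=0$. Then $z_{n+1}\in\{r_0z_n,r_1z_n\}$ a.s. for all $n$. Let $t$ be the smallest positive number with $r_0^{\mathrm it}=r_1^{\mathrm it}$, and call the common value $\rho$. Then $|\rho|=1$, and $\rho\ne1$ because $0<\log r_1<\log(r_1/r_0)$.

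Set $\chi_n=|z_n|^{\mathrm it}$ if $z_n\ne0$, and $\chi_n=0$ otherwise. Then $\chi_{n+1}=\rho\chi_n$, so stationarity gives $\mathsf E\chi_0=0$, while
$$|\mathsf E[\chi_n\overline{\chi_0}]|=\mathsf P\{z_0\ne0\}>0\quad\text{for all }n.$$
But a stationary uniformly ergodic chain is mixing: approximating $\chi_0$ in $L_2$ by functions of finitely many states shows that $\mathsf E[\chi_n\overline{\chi_0}]\to|\mathsf E\chi_0|^2=0$. This is a contradiction. ∎

*Proof of Lemma 4.1.* Truncating the trace after $\ell$ terms changes $Y_n$ and $\bar Y$ by $O(\mu^\ell)$, uniformly in $n$. We may therefore assume that $Y_n$ is a bounded function of finitely many consecutive states.

These windows form a uniformly ergodic chain, so Poisson's equation has a bounded solution. Hence $Y_n-\bar Y$ is a bounded martingale difference plus the increment of a bounded sequence. Both step-size sequences are decreasing and square summable. Martingale convergence and summation by parts show that $\sum\alpha_k(Y_k-\bar Y)$ and $\sum\gamma_k(Y_k-\bar Y)$ converge a.s. The first series gives the second claim.

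Let $T_n=\sum_{k>n}\gamma_k(Y_k-\bar Y)$, which tends to zero, and let $E_n=\widehat Y_n-\bar Y+T_n$. Then
$$E_{n+1}=(1-\gamma_{n+1})E_n+\gamma_{n+1}T_n.$$
Since $\sum\gamma_n=\infty$, we get $E_n\to0$. ∎

*Proof of Lemma 4.2.* By (6), $R_{k+1}\le(1+C_0\alpha_{k+1})R_k$. So $R_k\le CR_n$ on the block, and summing (6) gives the first bound. The $f_{k+1}$ are uniformly Lipschitz, so replacing $\theta_k$ by $\theta_n$ in the sum changes it by at most $Ch^2R_n$.

Let $S$ be the compact half-sphere $\{(v,a):\|(v,a)\|=1,\ a\ge0\}$. With $(v,a)=(\theta_n,1)/R_n$,
$$f_{k+1}(\theta_n)/R_n=\zeta_k\big[ac(X_k)+\beta\min(ac_s,Q^v)(X_{k+1})-Q^v(X_k)\big].$$
The right side is uniformly Lipschitz in $(v,a)$. Lemma 4.1, applied on a countable dense subset of $S$, therefore holds uniformly on $S$. Thus replacing $f_{k+1}(\theta_n)$ by $\bar f(\theta_n)$ changes the sum by $o(1)R_n$, uniformly in $\theta_n$. Finally, $\sum_{k=n}^{m-1}\alpha_{k+1}=h+O(h^2)+o(1)$. ∎

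*Proof of Lemma 4.3.* Since $\gamma_1=1$, we have $\widehat A_n=\sum_{k\le n}w_{n,k}A_k(\theta_{k-1})$, where the weights $w_{n,k}=\gamma_k\prod_{k<j\le n}(1-\gamma_j)$ sum to one.

*Bounded gain.* For every $\theta$,
$$-v^{\mathsf T}A_{k+1}(\theta)v\ge z_kq_k-\beta(z_kq_{k+1})^+.$$
The right side does not depend on $\theta$, and is uniformly Lipschitz in unit vectors $v$. By Lemma 4.1, its weighted averages converge to $\mathcal E(v)\ge\eta$, uniformly in such $v$. For large $n$, the matrix $\widehat A_n$ is therefore invertible with $\|\widehat A_n^{-1}\|\le2/\eta$. This gives (6). It also shows that $y_n=(\theta_n,1)/R_n\in S$ satisfies $\|y_{n+1}-y_n\|=O(1/n)$.

*Tracking.* For $y=(v,a)\in S$, define $A_k(y)$ and $A(y)$ using the indicator $s_y=\mathbb I\{v^{\mathsf T}\psi<ac_s\}$. By NT and dominated convergence, $A$ is continuous on $S$, and $\bar f$ is continuously differentiable with Jacobian $A(\theta)$.

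Fix a rational $\varepsilon>0$. By NT and boundedness of $\psi$ and $c_s$, each point of $S$ has a neighborhood on which $s_y$ varies only on a set of states of measure at most $\varepsilon$. By compactness, there are finitely many balls $B(y^i,\delta_i)$ covering $S$, and sets $N_i$ with $\pi(N_i)\le\varepsilon$, such that $s_y=s_{y^i}$ outside $N_i$ for all $y\in B(y^i,2\delta_i)$.

Given $n$, choose $i$ with $y_n\in B(y^i,\delta_i)$, and let $\ell=\lfloor n^{(1+\varrho)/2}\rfloor$. For large $n$, all of $y_{n-\ell},\dots,y_n$ lie in $B(y^i,2\delta_i)$. The indices $k\le n-\ell$ have total weight at most $\exp(-\ell n^{-\varrho})$, which tends to zero. Therefore
$$\|\widehat A_n-A(y_n)\|\le\Big\|\sum_kw_{n,k}A_k(y^i)-A(y^i)\Big\|+C\sum_kw_{n,k}\mathbb I\{X_k\in N_i\}+C\varepsilon+o(1).$$
By Lemma 4.1 the limit superior is at most $C\varepsilon$. Hence $\widehat A_n-A(\theta_n)\to0$ a.s.

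Uniform continuity of $A$ on $S$ now gives
$$\bar f(\theta_{k+1})-\bar f(\theta_k)=\big(\widehat A_{k+1}+o(1)\big)(\theta_{k+1}-\theta_k),$$
and (8) follows from (3) and (6). ∎

*Proof of Lemma 4.4.* Take a hub state $o$, and a state $(\ell,j)$ for each step $j\ge1$ of each loop $\ell$. At the hub, the chain stays with probability $\frac12$. Otherwise it enters $(\ell,1)$ with probability proportional to $w_\ell$, traverses the loop deterministically, and returns to the hub. This chain is irreducible and aperiodic, and $\pi(\ell,j)=\varepsilon w_\ell$ for a constant $\varepsilon>0$.

Set $\psi=c_s=\xi=0$ at the hub. At $(\ell,j)$, set $\psi=\psi_j$, $c_s=k_j$ and $\xi=\xi_j$, using the data of loop $\ell$. Every transition satisfies
$$\xi(X_n)=\mu\xi(X_{n-1})+\psi(X_n),$$
so $\zeta_n=\xi(X_n)$ in steady state. By stationarity,
$$\bar f_0(\theta)=\mathsf E\big[\beta\xi(X_0)\min(c_s,Q^\theta)(X_1)-\xi(X_1)Q^\theta(X_1)\big]=\varepsilon\sum_\ell w_\ell L_\ell(\theta).$$

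The vertices span $\mathbb R^d$ and are linear combinations of the $\psi_j$, so the basis has full rank. Because the vertices span, the linear system $\mathsf E_\pi[\xi c]=\varepsilon b$ also has a solution $c$. This gives $\bar f=\varepsilon F$, by rational operations of polynomial complexity. Multiplying $\psi,c,c_s$ by $\varepsilon^{-1/2}$ gives $\bar f=F$. ∎

*Proof of Lemma 4.5.* (i) Set $z_0=z_m=0$, $z_1=1$ and $s_j=\mathbb I\{z_{j-1}<1\}$, with $z_j=r_{s_j}z_{j-1}$ for $1<j<m$. By induction, $z_j\in[r_0,r_1]$ for $1\le j<m$. Let $q_j=z_j-\mu z_{j-1}$, and let $\varphi$ be the field of this loop with zero thresholds. It is positively homogeneous. Since all $z_j\ge0$,
$$\varphi(1)\le-\sum_jz_jq_j\le-(1-\mu)\sum_jz_j^2<0,$$
$$\varphi(-1)=\sum_j\big(z_jq_j-\beta z_{j-1}q_j^+\big)\le\sum_jq_j(z_j-\beta s_jz_{j-1}).$$
Apply (4) to the last sum. The telescoping terms cancel, and the squares $(z_j-r_{s_j}z_{j-1})^2$ vanish except at $j=1$ and $j=m$. Thus
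$$\varphi(-1)\le C-(\kappa-1)(1-\beta)(m-1)r_0^2,$$
with $C$ independent of $m$. This is negative for large $m$, so $\varphi$ is a fold. Both strict inequalities survive a small perturbation of $z_1,\dots,z_{m-1}$ to rational values.

The loop with vertices $z_je_i$ and thresholds $kq_j$ has field $e_i\varphi(\theta_i-k)$ plus a constant.

(ii) Add the fields of the loops $(0,u,w,0)$ and $(0,-u,-w,0)$, both with zero thresholds. Since $\min(0,x)-\min(0,-x)=x$, the sum is the linear map
$$H(u,w)=2\mu\,wu^{\mathsf T}+\beta\,uw^{\mathsf T}-(2+\beta\mu)(uu^{\mathsf T}+ww^{\mathsf T}).$$
We have $2\mu>\beta$, because $\lambda>\lambda_c>\frac12$. Hence $\mathcal C$ contains
$$\frac{2\mu H(u,w)+\beta H(w,-u)}{4\mu^2-\beta^2}=wu^{\mathsf T}-K(uu^{\mathsf T}+ww^{\mathsf T}).$$
Take $w=\operatorname{sign}(B_{ij})e_i$ and $u=e_j$, and sum with weights $|B_{ij}|$. The result is $B$ minus a diagonal matrix whose entries are at most $2K\sum_{i,j}|B_{ij}|\le t$. The choice $w=0$, $u=e_i$ supplies the remaining multiples of $-e_ie_i^{\mathsf T}$. ∎
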